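# A duality-free proof of the copositive formulation of the fractional chromatic number

Claude

*Autonomous unpublished manuscript*

**Abstract** Dukanovic and Rendl showed that adding a complete positivity constraint to the Lovász bound on the chromatic number of a graph gives exactly the fractional chromatic number. We give a shorter proof which uses neither linear nor conic programming duality. Given a nonnegative factorization of any feasible matrix, we solve one linear system and obtain explicit weights on the supports of the factors. The Cauchy–Schwarz inequality shows that these weighted stable sets cover every vertex. The same argument applies to graphs with nonnegative vertex weights.

**Keywords** Copositive programming · Completely positive matrix · Fractional chromatic number · Lovász theta number

**Mathematics Subject Classification** 90C27 · 90C22 · 05C15

## 1 Introduction

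The theta number of the complement of a graph $G$ is a semidefinite programming lower bound on the fractional chromatic number $\chi_f(G)$ [6]. After de Klerk and Pasechnik [2] had expressed the stability number as a program over the completely positive cone, Dukanovic and Rendl used this cone to strengthen the coloring bound. They proved that the resulting number $\Theta^{\mathcal C}(G)$ equals $\chi_f(G)$ for every graph [4, Corollary 5]. Their program was later carried over to quantum graph parameters [5] and to conic graph homomorphisms [7], where the equality is quoted from [4].

We know of two proofs, and both rest on duality. In [4] the harder inequality $\chi_f(G)\le\Theta^{\mathcal C}(G)$ is proved by an argument of Gvozdenović and Laurent. It replaces $\chi_f(G)$ by the optimum of the dual linear program and then estimates an optimal dual solution. De Carli Silva and Tunçel [1, Sect. 7] derive a weighted generalization from the theorem of de Klerk and Pasechnik and an antiblocker duality for generalized theta bodies.

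We show that a fractional coloring can be written down directly. If $U=\sum_k x_kx_k^T$, with all $x_k\ge0$, is feasible with objective value $t$, we solve $Uz=e$, where $e$ is the all-ones vector, and

$$\text{give the support of } x_k \text{ the weight } t\,(x_k^Tz)^2 .$$

These weights sum to at most $t$ and cover each vertex at least once. Section 3 contains the whole proof of $\Theta^{\mathcal C}(G)=\chi_f(G)$ and uses no result from the references. Section 4 compares it with the earlier proofs, credits the borrowed ideas and treats vertex weights. Section 5 gives an example.

## 2 Notation

Throughout, $G$ is a simple graph with vertex set $V=\{1,\dots,n\}$, $n\ge1$, and edge set $E$. A set of vertices is *stable* if it contains no edge. We write $\mathcal S$ for the family of stable sets, including the empty set, and $\chi_S\in\{0,1\}^n$ for the characteristic vector of $S$. The *support* of a vector $x$ is $\{i:x_i\ne0\}$.

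All matrices are real, symmetric and of order $n$. We put $J:=ee^T$ and write $A\succeq B$ if $A-B$ is positive semidefinite. The cone $\mathcal C^*$ of *completely positive* matrices consists of the finite sums $\sum_k x_kx_k^T$ with $x_k\in\mathbb R^n_+$.

## 3 Fractional coloring

A *fractional coloring* is a vector $\lambda\in\mathbb R_+^{\mathcal S}$ with $\sum_S\lambda_S\chi_S=e$. Its *weight* is $\sum_S\lambda_S$, and

$$\chi_f(G):=\min\Big\{\sum_{S\in\mathcal S}\lambda_S:\ \lambda\ge0,\ \sum_{S\in\mathcal S}\lambda_S\chi_S=e\Big\}. \tag{1}$$

If only $\sum_S\lambda_S\chi_S\ge e$ is required, we call $\lambda$ a *fractional cover*. As is well known, a cover can be trimmed to a fractional coloring of the same weight. Indeed, if the sets containing a vertex $i$ have total weight $m>1$, move the fraction $1-1/m$ of the weight of each such set $S$ to $S\setminus\{i\}$. Now $i$ is covered exactly once and no other vertex is affected, so the vertices can be treated in turn.

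The bound of Dukanovic and Rendl is

$$\Theta^{\mathcal C}(G):=\min\{t:\ \operatorname{diag}U=te,\ \ u_{ij}=0\ \ \forall ij\in E,\ \ U\succeq J,\ \ U\in\mathcal C^*\}. \tag{2}$$

This is program (18) of [4], where the two linear conditions are expressed by writing $U=tI+A_{\bar G}^Ty$. We convert feasible solutions of (1) and (2) into each other.

**Lemma 1** *If $\lambda$ is a fractional coloring of weight $t$, then $t$ and $U:=t\sum_S\lambda_S\chi_S\chi_S^T$ are feasible for (2).*

*Proof* We have $t>0$. The matrix $U$ is completely positive, has diagonal $t\sum_S\lambda_S\chi_S=te$, and vanishes on the edges because each $S$ is stable. Finally,

$$0\preceq\sum_S\lambda_S(t\chi_S-e)(t\chi_S-e)^T=tU-2tJ+tJ=t(U-J). \tag{3}$$

□

**Lemma 2** *Let $(t,U)$ be feasible for (2). Write $U=\sum_kx_kx_k^T$ with $x_k\ge0$, and let $S_k$ be the support of $x_k$. Then $Uz=e$ has a solution $z$, and the sets $S_k$ with the weights $t(x_k^Tz)^2$ form a fractional cover of weight at most $t$. (Weights of equal sets are added.)*

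*Proof* Each $S_k$ is stable, since $i,j\in S_k$ implies $u_{ij}>0$. The constraint $U\succeq J$ says that

$$(e^Tv)^2\le v^TUv\qquad\forall v\in\mathbb R^n. \tag{4}$$

So $e$ is orthogonal to the kernel of the symmetric matrix $U$, and hence $e=Uz$ for some $z$. With $c_k:=x_k^Tz$ we have

$$\sum_kc_kx_k=Uz=e\qquad\text{and}\qquad s:=\sum_kc_k^2=z^TUz=e^Tz .$$

Taking $v=z$ in (4) gives $s^2\le s$, so $s\le1$. As $t=u_{11}\ge0$, the weights $tc_k^2$ are nonnegative and sum to at most $t$. For each vertex $i$ we have $\sum_k(x_k)_i^2=u_{ii}=t$, and the Cauchy–Schwarz inequality gives

$$1=\Big(\sum_{k:\,i\in S_k}c_k(x_k)_i\Big)^2\le\sum_{k:\,i\in S_k}tc_k^2 . \tag{5}$$

□

**Corollary 3** (Dukanovic–Rendl) *For every graph $G$ the minimum in (2) is attained, and $\Theta^{\mathcal C}(G)=\chi_f(G)$.*

*Proof* By Lemma 1 the value $t=\chi_f(G)$ is feasible in (2). By Lemma 2 and trimming, no smaller value is. □

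## 4 Relations to earlier proofs

The matrix in Lemma 1 is that of [4, Lemma 3]. There the constraint $U\succeq J$ is verified through a separate lemma, proved by rearranging a double sum [4, Lemma 2]. We replace it by (3), which is the familiar identity for a covariance matrix.

The main difference is in Lemma 2. The observation that the supports are stable comes from the proof of Gvozdenović and Laurent [4, Lemma 4]. That proof also needs the following steps:

1. Strong linear programming duality supplies a vector $w$ with $e^Tw=\chi_f(G)$ and $\chi_S^Tw\le1$ for all $S\in\mathcal S$.
2. Optimality of $w$ is used to show $w\ge0$.
3. The constraint $U\succeq J$ is evaluated at $w$.
4. Each term $(w^Tx_k)^2$ is bounded by a weighted Cauchy–Schwarz inequality and a dual constraint.
5. These bounds are added, and the order of summation is exchanged.

Trimming is the primal counterpart of step 2, and we too evaluate $U\succeq J$ at one vector. Steps 4 and 5 shrink to the single inequality (5). Step 1, the only one that calls on a substantial theorem, is no longer needed. In its place we use that the range of a symmetric matrix is the orthogonal complement of its kernel. Moreover, the earlier proof only bounds the number $\chi_f(G)$, while Lemma 2 turns any factorized feasible solution, optimal or not, into an explicit cover. It does not help with finding the factorization.

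The tools in Lemma 2 are classical. Passing from $\sum_kx_kx_k^T\succeq ee^T$ to $e=\sum_kc_kx_k$ with $\|c\|\le1$ is the one-column case of Douglas's factorization lemma [3], which we proved on the spot. The vectors $t^{-1/2}((x_k)_i)_k$, $i\in V$, form an orthonormal representation of the complement of $G$, and $c$ plays the part of Lovász's handle [6]. Inequality (5) is Cauchy–Schwarz restricted to a support, as in the second moment method. To our knowledge, the use of the numbers $tc_k^2$ as color weights is new in the proof of Corollary 3.

De Carli Silva and Tunçel [1] were the first to give a weighted version of Corollary 3. The present argument yields one without antiblocker theory. For $w\in\mathbb R^n_+$ let $\chi_f(G,w)$ be the optimum of (1) with right-hand side $w$ in place of $e$.

**Proposition 4** *For every graph $G$ and every nonzero $w\in\mathbb R^n_+$,*

$$\chi_f(G,w)=\min\{t:\ \operatorname{diag}U=tw,\ \ u_{ij}=0\ \ \forall ij\in E,\ \ U\succeq ww^T,\ \ U\in\mathcal C^*\}.$$

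*Proof* Replace $e$ by $w$ and $J$ by $ww^T$ in Sect. 3. Since $w\ne0$, all feasible values of both programs are positive. The proofs of the lemmas are unchanged up to (5), which becomes

$$w_i^2\le w_i\sum_{k:\,i\in S_k}tc_k^2 .$$

Thus vertex $i$ is covered with weight $m\ge w_i$, trivially so if $w_i=0$. If $m>w_i$, trim with the fraction $1-w_i/m$. □

## 5 Example: an edge and two isolated vertices

Lemma 2 does more than invert Lemma 1, since even an optimal solution of (2) need not arise from a fractional coloring. Let $V=\{1,2,3,4\}$ and $E=\{12\}$, so that $\chi_f(G)=2$. Take

$$x_1=\tfrac{\sqrt2}{3}(3,0,2,1)^T,\qquad x_2=\tfrac{\sqrt2}{3}(0,3,1,2)^T,\qquad x_3=\tfrac{\sqrt2}{3}(0,0,2,2)^T,$$

which gives

$$U=\sum_{k=1}^3x_kx_k^T=\frac29\begin{pmatrix}9&0&6&3\\0&9&3&6\\6&3&9&8\\3&6&8&9\end{pmatrix}.$$

Since $e=(x_1+x_2)/\sqrt2$, we have $U-J=\frac12(x_1-x_2)(x_1-x_2)^T+x_3x_3^T\succeq0$. So $(2,U)$ is optimal for (2). Every matrix $\chi_S\chi_S^T$ satisfies the linear inequality $u_{13}+u_{34}\le u_{33}+u_{14}$, while $U$ violates it. Hence $U$ is not a nonnegative combination of such matrices.

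The system $Uz=e$ is solved by $z=(\frac12,\frac12,0,0)^T$. Lemma 2 gives the supports $\{1,3,4\}$, $\{2,3,4\}$ and $\{3,4\}$ the weights $1$, $1$ and $0$, which is a cover of weight $2$. Vertices $3$ and $4$ are covered twice, so trimming is needed to reach the equality constraints of (1).

## References

1. de Carli Silva, M.K., Tunçel, L.: An axiomatic duality framework for the theta body and related convex corners. Math. Program. **162** (2017). arXiv:1412.2103
2. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**, 875–892 (2002)
3. Douglas, R.G.: On majorization, factorization, and range inclusion of operators on Hilbert space. Proc. Amer. Math. Soc. **17**, 413–415 (1966)
4. Dukanovic, I., Rendl, F.: Copositive programming motivated bounds on the stability and the chromatic numbers. Math. Program. **121**, 249–268 (2010)
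5. Laurent, M., Piovesan, T.: Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. SIAM J. Optim. **25** (2015). arXiv:1312.6643
6. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inform. Theory **25**, 1–7 (1979)
7. Roberson, D.E.: Conic formulations of graph homomorphisms. J. Algebraic Combin. **43** (2016). arXiv:1411.6723
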